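# Kernel Density Estimation with a High-Dimensional Markov Chain Monte Carlo Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal densities are commonly estimated from samplers that move in many dimensions and mix slowly. For $n$ draws from a stationary chain with relaxation time $T$, the standard bound on the mean integrated squared error of a univariate kernel estimator has order $(T/n)^{4/5}$. We show that, under a one-step overlap condition and a Fisher information bound, $T$ need enter only through an additive term free of the bandwidth. We then study targets of dimension $d\le n/2$ that satisfy a Poincaré inequality and have a log density with bounded Hessian, uniformly in $d$. For random walk Metropolis with step size of order $d^{-1/2}$, the best error has order $n^{-4/5}+d/n$, which is minimax among estimators that use only the states of the chain. With the best step size, the kernel estimator is asymptotically as accurate as with an independent sample if and only if $d=o(n^{1/5})$. For the Metropolis-adjusted Langevin algorithm, $d=o(n^{2/5}/\log n)$ suffices. For the random walk with $d=o(n)$, we also study marginals of any fixed dimension. The optimal acceptance rate tends to one when $d$ is below a critical order. Above that order it tends to 0.234, provided the marginal has dimension at least two.

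## 1 Introduction

For independent observations, the error of the kernel density estimator and the choice of its bandwidth are well understood (Parzen, 1962; Stone, 1984; Sheather & Jones, 1991). Much of this theory survives dependence. Hart & Vieu (1990) proved that cross-validation remains optimal for a class of mixing sequences, Hall et al. (1995) examined long-range dependence, and Lerasle (2011) obtained sharp oracle inequalities for projection estimators under mixing conditions.

Markov chain Monte Carlo output needs separate treatment. Sköld & Roberts (2003) showed that Metropolis–Hastings rejections inflate the leading variance term, and adjusted the bandwidth accordingly. Kim et al. (2016) expressed the variance through the integrated autocorrelation time of the kernel and built bandwidth selectors from it. Aeckerle-Willems et al. (2026) gave error bounds under a spectral gap. In these works, either the chain is held fixed as $n$ grows or a chain-dependent constant multiplies the variance.

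In applications, the plotted variable is usually one of many coordinates, and the relaxation time $T$ grows with their number $d$. For random walk Metropolis on well-conditioned log-concave targets, $T$ has order $d$ (Andrieu et al., 2024). The spectral gap bound then gives an error of order $(d/n)^{4/5}$, as though only $n/d$ draws were available. The fixed-chain theory suggests that $d$ has no first-order effect, but does not say how large $n$ must be.

We determine the actual effect of $d$ for stationary chains whose targets satisfy a Hessian bound and a Poincaré inequality. For random walk Metropolis and a univariate marginal, the error has order $n^{-4/5}+d/n$. Accuracy $\epsilon$ in $L^2$ therefore takes of order $\epsilon^{-5/2}+d\epsilon^{-2}$ iterations rather than $d\epsilon^{-5/2}$. We also obtain a matching minimax bound, the asymptotically optimal bandwidth, and a transition in the optimal acceptance rate. An additive upper bound holds for general samplers with a one-step overlap property.

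Two other lines of work are close to ours. Invariant densities of continuous-time processes can be estimated at unusually fast rates (Castellana & Leadbetter, 1986; Dalalyan & Reiß, 2007), and Amorino & Gloter (2023) describe the effect of discrete sampling. Our rates have the same form, but those results concern the full state of a process of fixed dimension. The acceptance rate 0.234 is due to Roberts et al. (1997) for product targets, and Yang et al. (2020) extended it to sparsely dependent targets. Their criteria are the speed of a limiting diffusion and the mean squared jump, neither of which controls a kernel of shrinking width.

Our approach is to compute autocorrelation times one frequency at a time. Functions that the chain changes slowly are close to smooth functions, and hence nearly orthogonal to rapidly oscillating waves. For random walk Metropolis, such waves are moreover approximate eigenfunctions, with eigenvalues determined by the step size and the acceptance rate.

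Section 2 fixes the setting. Section 3 states the results on estimation error, and Section 4 applies them to the choice of bandwidth and step size. Section 5 discusses their scope. Lemmas and proofs are in the appendices.

## 2 Background

### 2.1 Basic setting for marginal density estimation

Let $X_0,X_1,\ldots$ be a stationary Markov chain on $\mathbb R^d$ with transition kernel $P$ and invariant density $p=e^{-U}$. Fix $k\le d$, let $Y_j$ consist of the first $k$ coordinates of $X_j$, and let $f$ be its density. We regard $\mathbb R^k$ as a subspace of $\mathbb R^d$. The estimator is
$$\hat f_h(y)=\frac1{nh^k}\sum_{j=1}^nK\Big(\frac{y-Y_j}{h}\Big).$$
Write $R(g)=\int g^2$. The following condition is assumed throughout.

**Condition 1.** $K$ is a symmetric probability density with finite second moments and $R(K)<\infty$.

Let $\tilde K$ be the characteristic function of $K$ and, when $k=1$, let $\mu_2$ be its variance. The mean integrated squared error is
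$$\mathrm{MISE}(h)=V(h)+B(h),\qquad V(h)=\int\operatorname{var}\{\hat f_h(y)\}\,dy,\qquad B(h)=R(E\hat f_h-f).$$
Only $V$ depends on the sampler.

For $\omega\in\mathbb R^k$, put $e_\omega(x)=e^{i\omega\cdot x}$ and $\chi(\omega)=E\,e_\omega(X_0)$. Plancherel's identity gives
$$V(h)=\frac1{n(2\pi)^k}\int\tilde K(h\omega)^2\tau_n(\omega)\,d\omega,\qquad \tau_n(\omega)=\frac1n\operatorname{var}\Big\{\sum_{j=1}^ne_\omega(X_j)\Big\}.\tag{1}$$
Up to the factor $1-|\chi(\omega)|^2$, $\tau_n(\omega)$ is the integrated autocorrelation time of $e_\omega$.

We write $\|\cdot\|_q$ for the norm of $L^q(p)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$. The Dirichlet form is
$$\mathcal E(g)=\tfrac12E|g(X_1)-g(X_0)|^2.$$
The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it is bounded away from zero and infinity.

### 2.2 Targets and the benchmark under independence

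All our theorems except the first concern the following class.

**Condition 2.** $U$ is twice continuously differentiable, the eigenvalues of $\nabla^2U$ lie in $[-\kappa,\kappa]$, and $\operatorname{var}_p(g)\le\|\nabla g\|^2$ for all locally Lipschitz $g$.

Setting the Poincaré constant to one is a choice of scale. The class contains every target whose Hessian has eigenvalues in $[1,\kappa]$ (Brascamp & Lieb, 1976), but neither convexity nor product structure is required. In limit statements, $d$, $p$ and the sampler may change with $n$, while $\kappa$, $k$ and $K$ stay fixed. Positive constants $c,C$ depend only on these and on any stated bounds on the scaled step size.

A subscript 0 refers to independent sampling, for which $\tau_n=1-|\chi|^2$. Under Condition 2, Lemma 1 in Appendix 1 gives $B(h)\asymp h^4$ for $h\le1$, and
$$V_0(h)=\frac{R(K)}{nh^k}+O(n^{-1}),\qquad\inf_h\mathrm{MISE}_0(h)\asymp n^{-4/(k+4)}.\tag{2}$$

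## 3 Marginal density estimation with a Markov chain Monte Carlo sample

### 3.1 Overlap conditions and integrated autocorrelation time

A reversible chain with spectral gap $1/T$ has $\tau_n\le2T$, so $V(h)\le2TR(K)/(nh^k)$. This order is attained by the chain that redraws its state from $p$ with probability $1/T$ and otherwise stays put. An improvement must therefore use the fact that the sampler moves locally. Let $k=1$ and let $v_1$ be the first coordinate vector.

**Condition 3.** $U$ is continuously differentiable and $\mathcal I_1=\|\partial_1U\|^2<\infty$.

**Condition 4.** There are $\varepsilon\in(0,1]$, $\delta\in(0,\infty]$ and a set $\Omega$ of probability at least $1-n^{-2}$ such that
$$\sup_A|P(x,A)-P(x+tv_1,A)|\le1-\varepsilon$$
whenever $x,x+tv_1\in\Omega$ and $|t|\le\delta$.

**Condition 5.** For some $T\ge1$ and all bounded real $g$, $\operatorname{var}_p(g)\le T\mathcal E(g)+n^{-2}\|g\|_\infty^2$.

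Condition 4 is the overlap property used in conductance arguments (Lovász & Simonovits, 1993; Andrieu et al., 2024), here required in one direction only. Condition 5 is weaker than a spectral gap of $1/T$.

**Theorem 1.** *Let $k=1$ and suppose that Conditions 3–5 hold. The chain need not be reversible. For an absolute constant $C$,*
$$\tau_n(\omega)\le C\min\Big\{T,\ \frac1\varepsilon+\frac1{\omega^2}\Big(\frac1{\varepsilon\delta^2}+T\mathcal I_1\Big)\Big\},\tag{3}$$
*and, for every $h>0$,*
$$V(h)\le\frac Cn\Big\{\frac{R(K)}{\varepsilon h}+T\mathcal I_1^{1/2}+\frac1\delta\Big(\frac T\varepsilon\Big)^{1/2}\Big\}.\tag{4}$$

The term containing $h$ does not contain $T$. If $\varepsilon^{-1}$, $\mathcal I_1$ and $(T\delta^2)^{-1}$ are bounded and $B(h)=O(h^4)$, then
$$\inf_h\mathrm{MISE}(h)=O(n^{-4/5}+T/n).$$
A systematic-scan Gibbs sampler whose sweep begins with the first coordinate satisfies Condition 4 with $\varepsilon=1$ and $\delta=\infty$. The uniform random-scan version satisfies it with $\varepsilon=1/d$ and $\delta=\infty$.

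### 3.2 Density estimation with a random walk Metropolis chain

Let $Z$ be standard normal in $\mathbb R^d$. Random walk Metropolis proposes $y=x+\sigma Z$ and accepts it with probability $\alpha(x,y)=\min\{1,p(y)/p(x)\}$. Denote the stationary acceptance rate by $\bar\alpha$. With $\Phi$ the standard normal distribution function, put
$$\mathcal I=E|\nabla U(X_0)|^2,\qquad s=\sigma\mathcal I^{1/2},\qquad a=a(s)=2\Phi(-s/2),\qquad\theta=2/a-1.$$
Under Condition 2, $s\asymp\sigma d^{1/2}$, and $\bar\alpha=a+O(\sigma)$ for bounded $s$; see Lemmas 1 and 4. Define
$$\Psi(\omega)=\frac{2}{a(1-e^{-\sigma^2|\omega|^2/2})}-1=\theta+\frac{2}{a(e^{\sigma^2|\omega|^2/2}-1)}.\tag{5}$$

**Theorem 2.** *Under Condition 2, random walk Metropolis with $s\le\bar s$ satisfies*
$$\tau_n(\omega)\le C\Big\{1+\frac1{\sigma^2(1+|\omega|^2)}\Big\}\tag{6}$$
*for all $\omega$. For $|\omega|\ge1$,*
$$\Big|\frac{\tau_n(\omega)}{\Psi(\omega)}-1\Big|\le C\Big(\sigma^{1/2}+\frac1{|\omega|}+\frac1{n\sigma^2}\Big).\tag{7}$$

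Thus the high-frequency autocorrelation times depend on the target only through the acceptance rate. To integrate them, we use the following regime.

**Condition 6.** The sampler is random walk Metropolis, with $s\le\bar s$, $\sigma\to0$ and $n\sigma^2\to\infty$.

Under the usual scaling $\sigma\asymp d^{-1/2}$, this says that $d\to\infty$ and $d=o(n)$.

**Theorem 3.** *Suppose that Conditions 2 and 6 hold and $h\to0$. If $k=1$, then*
$$V(h)\sim\frac{\theta R(K)}{nh}+\frac\Gamma n,\tag{8}$$
*where $\Gamma$ depends only on $p$ and $\sigma$, and $\Gamma\asymp\sigma^{-2}$. If $k\ge2$, then*
$$V(h)\sim\frac{\theta R(K)}{nh^k}+\frac{2}{na(2\pi)^k}\int_{|\omega|\ge1}\frac{\tilde K(h\omega)^2}{e^{\sigma^2|\omega|^2/2}-1}\,d\omega.\tag{9}$$

No relation between $h$ and $\sigma$ is assumed. The first term in each formula comes from repeated values and corresponds to the inflation found by Sköld & Roberts (2003). The second comes from returns of the slowly moving chain to the same window.

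For $h\le1$, let $J(h)$ equal $1$, $1+\log(1/h)$ or $h^{2-k}$ according as $k=1$, $k=2$ or $k\ge3$. Splitting (1) at $|\omega|=1/h$ and using (6) gives
$$V(h)\le\frac Cn\{h^{-k}+\sigma^{-2}J(h)\}.\tag{10}$$
The resulting rates cannot be improved by using the other coordinates or the order of the draws.

**Theorem 4.** *Fix $\kappa>1$ and $0<c_1\le c_2$. Consider random walk Metropolis with $c_1\le\sigma d^{1/2}\le c_2$ and $k\le d\le n/2$. Then*
$$\inf_{\tilde f}\sup_pE\,R(\tilde f-f)\asymp n^{-4/(k+4)}+\begin{cases}d/n,&k=1,\\(d/n)\log(n/d),&k=2,\\(d/n)^{4/(k+2)},&k\ge3.\end{cases}$$
*The supremum is over targets satisfying Condition 2, and the infimum is over all estimators based on $X_1,\ldots,X_n$ alone. The kernel estimator attains this order with*
$$h_0=\max\{n^{-1/(k+4)},(d/n)^{1/(k+2)}\}.$$

### 3.3 Density estimation with a Langevin chain

The Metropolis-adjusted Langevin algorithm proposes $x-\sigma^2\nabla U(x)/2+\sigma Z$ and applies the Hastings correction. It tolerates larger steps, so its additive term can be made smaller.

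**Theorem 5.** *Suppose that Condition 2 holds, $k=1$ and $n\ge3$. Put $\eta=\sigma^2\{(d+\log n)\log n\}^{1/2}$. There are constants $c,C$ such that, if $\eta\le c$, the Metropolis-adjusted Langevin chain satisfies*
$$V(h)\le\Big(1+C\eta+\frac Cn\Big)\frac{R(K)}{nh}+\frac C{n\sigma^2}\qquad(h>0).\tag{11}$$
*Hence suitable $\sigma$ and $h$ give $\mathrm{MISE}\le C\{n^{-4/5}+(d\log n)^{1/2}/n\}$. If $d=o(n^{2/5}/\log n)$, they can be chosen so that $\mathrm{MISE}\le\{1+o(1)\}\inf_h\mathrm{MISE}_0(h)$.*

## 4 Suggested bandwidth and step size

### 4.1 Modified plug-in method

Let $k=1$. Since $\Gamma$ does not involve $h$, (8) suggests the bandwidth
$$h^*=\Big\{\frac{\theta R(K)}{n\mu_2^2R(f'')}\Big\}^{1/5}.\tag{12}$$
Define $\hat h$ by making two substitutions in (12). Replace $a$ by the observed fraction of accepted proposals, and replace $f$ by the Gaussian kernel estimate with pilot bandwidth $(n\sigma^2)^{-1/7}$.

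For comparison, let $\zeta(h)=nhV(h)/R(K)$. This is the variance inflation that Kim et al. (2016) approximate by an averaged autocorrelation time. An idealized form of their solve-the-equation method takes a solution $h_{\rm se}$ of
$$h^5=\frac{\zeta(h)R(K)}{n\mu_2^2R(f'')}.$$

**Theorem 6.** *Let $k=1$ and suppose that Conditions 2 and 6 hold. Suppose also that $f''$ stays in a compact subset of $L^2(\mathbb R)$, as it does if $f$ is fixed.*

*(a) $\mathrm{MISE}(h^*)\sim\inf_h\mathrm{MISE}(h)$.*

*(b) Both $\hat h/h^*$ and $\mathrm{MISE}(\hat h)/\inf_h\mathrm{MISE}(h)$ tend to one in probability.*

*(c) If $\sigma^2n^{1/5}\to0$, then $\mathrm{MISE}(h_{\rm se})/\inf_h\mathrm{MISE}(h)\to5/4$.*

At acceptance rate 0.234, part (a) multiplies the independent-sample bandwidth by $\theta^{1/5}\approx1.50$, throughout the range $1\ll d\ll n$. Part (c) shows that using the whole inflation in the plug-in equation oversmooths when $d\gg n^{1/5}$. Most of the variance then lies at frequencies that smoothing does not remove.

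### 4.2 Choice of the step size

The bias does not depend on $\sigma$. For given bandwidths, we therefore call a sequence of step sizes *optimal* if $V(h)\sim\inf_{\sigma>0}V(h)$. The infimum is over all step sizes. Put $D=dh^kJ(h)$.

**Theorem 7.** *Consider random walk Metropolis under Condition 2, with $d=o(n)$ and $h\to0$.*

*(a) $\inf_\sigma V(h)\asymp(1+D)/(nh^k)$.*

*(b) If $D\to0$, then $\inf_\sigma V(h)\sim V_0(h)$, and every optimal sequence has $\bar\alpha\to1$.*

*(c) If $D\to\infty$ and $k\ge2$, a sequence is optimal if and only if $\bar\alpha\to a(s^*)\approx0.234$, where $s^*$ maximizes $s^2a(s)$.*

At $h\asymp n^{-1/(k+4)}$, the critical order of $d$ is $n^{1/5}$ for $k=1$, $n^{1/3}/\log n$ for $k=2$, and $n^{2/(k+4)}$ for $k\ge3$.

**Corollary 8.** *For random walk Metropolis under Condition 2, with $k=1$ and $d\le n$, as $n\to\infty$,*
$$\inf_{\sigma,h}\mathrm{MISE}(h)\asymp n^{-4/5}+d/n.$$
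*Moreover, $\inf_{\sigma,h}\mathrm{MISE}(h)\sim\inf_h\mathrm{MISE}_0(h)$ if and only if $d=o(n^{1/5})$.*

In the setting of Theorem 6 with $1\ll d\ll n^{1/5}$, tuning to 0.234 multiplies the best attainable error by $\theta^{4/5}\approx5.0$.

## 5 Discussion

Thinning is known to reduce the precision of Monte Carlo averages (Geyer, 1992; MacEachern & Berliner, 1994). For densities it can also worsen the rate. The random walk Metropolis operator is positive, so keeping every $d$th draw gives at least the variance of $n/d$ independent draws. With $k=1$ and $d=n^{1/5}$, the best error rises from order $n^{-4/5}$ to at least order $n^{-16/25}$.

The results have several limits. The chain starts in equilibrium, and the constants depend on $\kappa$. We have determined only the order of $\Gamma$, so Theorem 7(c) excludes $k=1$. Theorem 5 is an upper bound only. Theorem 4 does not cover estimators that also evaluate $U$ or its conditional densities.

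## Appendix 1

This appendix collects auxiliary results. Condition 2 is assumed in all of them except Lemma 2. We write $q_\sigma$ for the density of $\sigma Z$.

**Lemma 1.** *Let $v$ be a unit vector.*

*(a) $\|v\cdot\nabla U\|^2\le\kappa$, $\|v\cdot\nabla U\|_4\le C$, and $E\exp(r|\nabla U|^2)\le e^{2\kappa rd}$ for $0\le r\le1/(4\kappa)$.*

*(b) $d\le\mathcal I\le\kappa d$ and $\||\nabla U|^2-\mathcal I\|\le2\kappa\mathcal I^{1/2}$.*

*(c) $|\chi(\omega)|\le\kappa^{1/2}/|\omega|$, $\sup f\le C$, and $c\min(1,h^4)\le B(h)\le Ch^4$.*

*Proof.* (a) Integration by parts gives $E(v\cdot\nabla U)^2=E(v^{\rm T}\nabla^2U\,v)\le\kappa$. For $u\in\mathbb R^d$,
$$1=\int p(x-u)\,dx\ge E\exp(u\cdot\nabla U-\kappa|u|^2/2).$$
This known sub-Gaussian bound for the score controls the fourth moment. Averaging it over $u=(2r)^{1/2}Z$ gives $E\exp(r|\nabla U|^2)\le(1-2\kappa r)^{-d/2}\le e^{2\kappa rd}$.

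(b) We have $1=\operatorname{cov}_p(x_j,\partial_jU)\le\|\partial_jU\|$, which with (a) bounds $\mathcal I$. The last claim is the Poincaré inequality for $|\nabla U|^2$.

(c) One integration by parts bounds $\chi$. Next, $p(x+u)+p(x-u)\ge2p(x)e^{-\kappa|u|^2/2}$. Integrating over $u\in\mathbb R^k$ and the last $d-k$ coordinates of $x$ gives $f\le(\kappa/2\pi)^{k/2}$.

Two integrations by parts show that $-\omega_j^2\chi(\omega)$ is the Fourier transform of
$$f(y)\,E\{(\partial_jU)^2-\partial_j^2U\mid Y_0=y\}.$$
By (a) and Plancherel's identity, $\int|\omega|^4|\chi|^2\le C$. The Poincaré inequality gives $|\chi(\omega)|^2\ge1-|\omega|^2$. The bias bounds follow, since
$$B(h)=(2\pi)^{-k}\int\{1-\tilde K(h\omega)\}^2|\chi(\omega)|^2d\omega,\qquad1-\tilde K(\omega)\asymp\min(1,|\omega|^2).\qquad\square$$

For reversible $P$, let $m_\omega$ be the spectral measure of $e_\omega-\chi(\omega)$. Its mass is $1-|\chi(\omega)|^2$, and $\tau_n(\omega)=\int w_n\,dm_\omega$, where
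$$w_n(x)=1+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)x^j=\frac{1+x}{1-x}-\frac{2x(1-x^n)}{n(1-x)^2}.$$

**Lemma 2.** *Let $n\ge2$ and $z=1-1/n$.*

*(a) On $[0,1)$, the ratio of $w_n(x)$ to $(1+x)/(1-x)$ lies between $1-\{n(1-x)\}^{-1}$ and $1$.*

*(b) On $[0,1]$, $w_n$ is convex, $w_n(x)\ge1+x$, and $w_n(x)\ge c\min\{n,(1-x)^{-1}\}$.*

*(c) On $[-1,1]$, $w_n(x)\le2/(1-zx)-z$.*

*Proof.* Part (a) follows from the closed form. Part (b) follows from the sum, in which $(1-j/n)x^j\ge1/4$ for $j\le\frac12\min\{n,(1-x)^{-1}\}$. For (c) with $x\ge0$, use $1-j/n\le z^j$. For $x<0$, the closed form is at most $2/(1-x)-1+1/n$. $\square$

The next lemma implies a spectral gap of order $\sigma^2$. That consequence is not claimed as new: see Andrieu et al. (2024) for log-concave targets and arXiv:2612.42881 for results beyond log-concavity. We need the approximation statement itself.

**Lemma 3.** *The random walk Metropolis operator $P$ and its accepted-move part are positive semidefinite for every $\sigma$. If $s\le\bar s$, then for each bounded $g$ there is a bounded Lipschitz $\tilde g$ with*
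$$\|g-\tilde g\|^2+\sigma^2\|\nabla\tilde g\|^2\le C\mathcal E(g),$$
*and the spectral gap is at least $c\sigma^2$.*

*Proof.* Accepted moves have joint density
$$\min\{p(x),p(y)\}q_\sigma(y-x)=\int_0^\infty1\{p(x)>r\}\,1\{p(y)>r\}\,q_\sigma(y-x)\,dr.$$
This kernel is positive semidefinite, as in Baxendale (2005). Rejections add a nonnegative multiplication operator.

Now let $s\le\bar s$, so that $\sigma^2d\le\bar s^2$. Define $\varsigma^{-2}=\sigma^{-2}+\kappa$. Then $\varsigma\asymp\sigma$ and $\kappa\varsigma^2\le1$. Taylor's formula gives
$$q_\sigma(u)\,\alpha(x,x+u)\ge(1+\kappa\sigma^2)^{-d/2}q_\varsigma(u)\exp[-\{\nabla U(x)\cdot u\}_+],\tag{13}$$
and the first factor on the right is at least $c$.

Let $\nu(x)$ be the projection of $\varsigma\nabla U(x)$ onto the closed unit ball. Its Lipschitz constant is at most $\kappa\varsigma\le1/\varsigma$. Put
$$\psi(x,z)=\min[1,\{1-|\nu(x)|-\nu(x)\cdot z\}_+].$$
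If $\psi(x,z)>0$, then $\varsigma\nabla U(x)\cdot z<1$, as is seen by treating $|\nu|<1$ and $|\nu|=1$ separately. By (13), the function
$$G(x)^2=E\big[|g(x+\varsigma Z)-g(x)|^2\,1\{\psi(x,Z)>0\}\big]$$
therefore satisfies $\|G\|^2\le C\mathcal E(g)$.

Set
$$w(x,y)=q_\varsigma(y-x)\,\psi\{x,(y-x)/\varsigma\},\qquad\tilde g(x)=\frac{\int g(y)w(x,y)\,dy}{\int w(x,y)\,dy}.$$
The denominator is at least $\Phi(-1)$, because $\psi=1$ when $\nu\cdot z\le-|\nu|$. Hence $|\tilde g-g|\le CG$.

Let $\partial$ denote differentiation in $x$ along a unit vector $v$, and write $z=(y-x)/\varsigma$. Almost everywhere,
$$|\partial w|\le q_\varsigma(y-x)\,1\{\psi>0\}\big\{(|v\cdot z|+2)/\varsigma+|\partial\nu\cdot z|\big\}.$$
Since $\partial\tilde g=\int\{g(y)-\tilde g(x)\}\,\partial w\,dy\big/\int w\,dy$, the Cauchy–Schwarz inequality gives $|\partial\tilde g|\le CG/\sigma$. The constant does not depend on $v$, so $|\nabla\tilde g|\le CG/\sigma$. Finally,
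$$\operatorname{var}_p(g)^{1/2}\le\|g-\tilde g\|+\|\nabla\tilde g\|\le C\sigma^{-1}\mathcal E(g)^{1/2}.\qquad\square$$

**Lemma 4.** *Consider random walk Metropolis with $s\le\bar s$, and let $\alpha(x)=E\,\alpha(x,x+\sigma Z)$.*

*(a) $\|\alpha(\cdot)-a\|\le C\sigma$.*

*(b) $\mathcal E(g)\le C\sigma^2$ for every 1-Lipschitz $g$.*

*Proof.* (a) Write
$$U(x+\sigma Z)-U(x)=G(x)+\sigma\nabla U(x)\cdot Z+r(x,Z),$$
where $G(x)$ is the mean of the left side. The Gaussian Poincaré inequality gives $E\,r(x,Z)^2\le\kappa^2\sigma^4d\le C\sigma^2$.

By the heat equation, $G=\operatorname{div}F$, where
$$F(x)=\frac12\int_0^{\sigma^2}E\,\nabla U(x+t^{1/2}Z)\,dt.$$
The Jacobian $\nabla F$ has operator norm at most $\kappa\sigma^2/2$, and $|F-\sigma^2\nabla U/2|\le\kappa\sigma^3d^{1/2}$. In particular, $\|F\|\le C\sigma$. We use Bochner's identity
$$\|\operatorname{div}F-F\cdot\nabla U\|^2=E\operatorname{tr}\{(\nabla F)^2\}+E(F^{\rm T}\nabla^2U\,F).$$
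It follows from two integrations by parts for smooth compactly supported fields, and extends to $F$ by truncation and mollification. Its right side is at most $C\sigma^2$. By Lemma 1(b),
$$\|F\cdot\nabla U-s^2/2\|\le C(\sigma^3d+\sigma^2d^{1/2})\le C\sigma,\qquad\big\|\sigma|\nabla U|-s\big\|\le2\kappa\sigma.$$
Thus $\|G-s^2/2\|\le C\sigma$. The map $t\mapsto\min(1,e^{-t})$ is 1-Lipschitz and has mean $a$ under $N(s^2/2,s^2)$. Therefore
$$|\alpha(x)-a|\le|G(x)-s^2/2|+\big|\sigma|\nabla U(x)|-s\big|+C\sigma,$$
which proves (a).

(b) If $\kappa\sigma^2>2$, then $d\le C$ and $\mathcal E(g)\le\sigma^2d/2$ suffices. Otherwise use
$$\min\{p(x-u/2),p(x+u/2)\}\le p(x)e^{\kappa|u|^2/8}.$$
Here $q_\sigma(u)e^{\kappa|u|^2/8}\le Cq_\varsigma(u)$, where now $\varsigma^{-2}=\sigma^{-2}-\kappa/4$, so $\varsigma^2\le2\sigma^2$. The function $u\mapsto g(x+u/2)-g(x-u/2)$ is odd and 1-Lipschitz. Its second moment under $q_\varsigma$ is thus at most $\varsigma^2$. Integrating over $x$ proves (b). $\square$

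**Lemma 5.** *Consider random walk Metropolis with any $\sigma>0$ and $n\ge2$. Put $\beta=E\min(|\sigma Z|^2,|\sigma Z|^{-2})\le1$.*

*(a) $\tau_n\ge1-|\chi|^2$ and $\tau_n\ge2(1-|\chi|^2)-\bar\alpha$.*

*(b) If $|\omega|^2\ge2\kappa$, then $\tau_n(\omega)\ge c\min(n/d,1/\beta)\,d/|\omega|^2$.*

*(c) $\bar\alpha\le E\min(1,80|\sigma Z|^{-4})$.*

*Proof.* By Lemma 3, $m_\omega$ is carried by $[0,1]$. Positivity of the accepted-move part gives $\int(1-x)\,dm_\omega=\mathcal E(e_\omega)\le\bar\alpha$. Part (a) now follows from $w_n(x)\ge1+x$.

Let $A(u)=\int\min\{p(x),p(x+u)\}\,dx$ and $L=u\cdot(X_0-EX_0)/|u|$. The Poincaré inequality gives $EL^2\le1$ and $EL^4\le5$. Splitting the integral along the hyperplane halfway between the two means gives
$$A(u)\le\operatorname{pr}(|L|\ge|u|/2)\le\min(1,80|u|^{-4}).$$
Since $\bar\alpha=EA(\sigma Z)$, this proves (c). By rotational symmetry of $Z$,
$$\mathcal E(e_\omega)=E[\{1-\cos(\sigma\omega\cdot Z)\}A(\sigma Z)]\le40\beta|\omega|^2/d.$$
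For $|\omega|^2\ge2\kappa$, the mass of $m_\omega$ is at least $1/2$. Jensen's inequality and Lemma 2(b) give $\tau_n(\omega)\ge c\min\{n,1/\mathcal E(e_\omega)\}$, which proves (b). $\square$

Let $\xi$ be the stationary Langevin diffusion $d\xi_r=-\frac12\nabla U(\xi_r)\,dr+dW_r$. It is reversible, and its semigroup $Q_r$ has Dirichlet form $\frac12\|\nabla g\|^2$ (Bakry et al., 2014). The idea of comparing the adjusted algorithm with $\xi$ through Girsanov's theorem is from Chewi et al. (2021).

**Lemma 6.** *Under the assumptions of Theorem 5, with $t=\sigma^2$, every bounded $g$ satisfies*
$$\mathcal E(g)\ge(1-C\eta)\langle g,(I-Q_t)g\rangle-8n^{-4}\|g\|_\infty^2.$$

*Proof.* The proposal is the endpoint of the process with drift frozen at $-\frac12\nabla U(\xi_0)$. Both drifts are Lipschitz, so its path law has density $M=\exp(N_t-[N]_t/2)$ relative to that of $\xi$. Here
$$N_t=\frac12\int_0^t\{\nabla U(\xi_r)-\nabla U(\xi_0)\}\cdot dW_r,$$
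and $[N]$ is its quadratic variation. Since $t\le1$,
$$\frac{[N]_t}{t^2}\le\frac{\kappa^2}{4t^2}\int_0^t|\xi_r-\xi_0|^2dr\le\frac{\kappa^2}t\int_0^t\Big\{\frac{|W_r|^2}r+|\nabla U(\xi_r)|^2\Big\}dr.$$
Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1(a) give $E\exp(c[N]_t/t^2)\le e^d$.

Hence $[N]_t\le b=Ct^2(d+\log n)$ with probability at least $1-n^{-4}$. The exponential martingale inequality gives
$$\operatorname{pr}\{N_t<-(8b\log n)^{1/2},\ [N]_t\le b\}\le n^{-4}.$$
So $M\ge1-C\eta$ outside an event of probability at most $2n^{-4}$.

Let $\mu$ be the law of $(\xi_0,\xi_t)$, which is symmetric. Given these endpoints, let $H(x,y)$ be the conditional mean of $M$ and $\gamma(x,y)$ the conditional probability of the exceptional event. The state and proposal have joint law $H\,d\mu$. Accepted moves therefore have $\mu$-density
$$\min\{H(x,y),H(y,x)\}\ge(1-C\eta)\{1-\gamma(x,y)-\gamma(y,x)\}.$$
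Multiply by $\frac12|g(x)-g(y)|^2$ and integrate. $\square$

## Appendix 2

This appendix proves the results of Sections 3 and 4.

*Proof of Theorem 1.* Let $\phi$ be the real or imaginary part of $e_\omega-\chi(\omega)$. Following the resolvent method of Kipnis & Varadhan (1986), put
$$u=\sum_{j\ge0}(1+1/n)^{-j-1}P^j\phi.$$
Then $\phi=u/n+(I-P)u$, $Eu=0$ and $|u|\le2n$. Let $S=\langle\phi,u\rangle=\|u\|^2/n+\mathcal E(u)$. We have
$$\sum_{j=1}^n\phi(X_j)=\sum_{j=1}^n\{u(X_j)-Pu(X_{j-1})\}+\frac1n\sum_{j=1}^nu(X_j)+Pu(X_0)-Pu(X_n).$$
The first sum on the right is a martingale whose increments have variance at most $2\mathcal E(u)$. The whole expression thus has $L^2$ norm at most $\{2n\mathcal E(u)\}^{1/2}+3\|u\|\le(11nS)^{1/2}$. It suffices to bound $S$.

Condition 5 gives $S^2\le\|u\|^2\le T(S+4)$, so $S\le CT$.

For $\omega\ne0$, let $t=\min(\delta,1/|\omega|)$, $x'=x+tv_1$ and $m(x)=\min\{p(x),p(x')\}$. Translation multiplies the Fourier transform of $up$ by $e^{-i\omega t}$, and $|1-e^{-i\omega t}|\ge t|\omega|/2$. Therefore
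$$\begin{aligned}\tfrac12t|\omega|S&\le\int|u(x')p(x')-u(x)p(x)|\,dx\\&\le\int|u(x')-u(x)|\,m\,dx+\int|u(x')|\{p(x')-m\}\,dx+\int|u(x)|\{p(x)-m\}\,dx.\end{aligned}\tag{14}$$
We have $p(x)-m\le2p(x)^{1/2}|p(x')^{1/2}-p(x)^{1/2}|$, and similarly at $x'$. Also
$$\int\{p(x')^{1/2}-p(x)^{1/2}\}^2dx\le t^2\mathcal I_1/4.$$
Each of the last two integrals in (14) is therefore at most $t\mathcal I_1^{1/2}\|u\|$.

Let $G(x)=\int\{u(y)-u(x)\}^2P(x,dy)$, so that $EG=2\mathcal E(u)\le2S$. If $x,x'\in\Omega$, integration against the common part of $P(x,\cdot)$ and $P(x',\cdot)$ gives
$$\varepsilon|u(x')-u(x)|^2\le2G(x)+2G(x').$$
The remaining $x$ have $m$-measure at most $2n^{-2}$. Hence
$$\int|u(x')-u(x)|^2m\,dx\le8S/\varepsilon+32\le8(S+4)/\varepsilon.$$
Inserting these bounds in (14) gives $S^2\le C\Lambda(S+4)$, where $\Lambda\ge1$ is the second entry of the minimum in (3). Thus $S\le C\Lambda$, which proves (3).

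Finally, (4) follows from (1), the bound $|\tilde K|\le1$, and $\int\min(T,b/\omega^2)\,d\omega=4(bT)^{1/2}$. $\square$

*Proof of Theorem 2.* Define the seminorm
$$\|\phi\|_-=\sup\{|E(g\phi)|:\ g\text{ bounded and complex},\ Eg=0,\ \mathcal E(g)\le1\}.$$
By Lemma 3, $I-P$ is invertible on centred functions, and $\|\phi\|_-^2=\langle\phi_0,(I-P)^{-1}\phi_0\rangle$ with $\phi_0=\phi-E\phi$. In particular, $\|(I-P)g\|_-^2=\mathcal E(g)$. Put
$$\tau_\infty(\omega)=2\|e_\omega\|_-^2-1+|\chi(\omega)|^2.$$
Lemmas 2(a) and 3 give
$$\{1-C/(n\sigma^2)\}\,\tau_\infty\le\tau_n\le\tau_\infty\le C\sigma^{-2}.\tag{15}$$
From now on let $|\omega|\ge1$. Write $\partial$ for differentiation along $\omega/|\omega|$, and put
$$r=\min(1,\sigma|\omega|),\qquad\epsilon=\sigma^{1/2}+|\omega|^{-1},\qquad\lambda=a(1-e^{-\sigma^2|\omega|^2/2})\asymp r^2.$$

*Step 1: modulated waves.* We claim that every bounded Lipschitz $\rho$ satisfies
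$$\|\rho e_\omega\|_-\le C\Big(\frac{\|\rho\|_4}r+\frac{\|\partial\rho\|}{\sigma|\omega|}\Big).\tag{16}$$
Take $g$ as in the supremum and $\tilde g$ from Lemma 3. Then $\|g-\tilde g\|\le C$ and $\|\tilde g\|+\|\nabla\tilde g\|\le C/\sigma$. The function $g-\tilde g$ contributes at most $C\|\rho\|$. For $\tilde g$, integration by parts gives
$$|\omega|\,|E(\tilde g\rho e_\omega)|\le\|\partial\tilde g\|\,\|\rho\|+\|\tilde g\|\big(\|\partial\rho\|+\|\rho\|_4\|\partial U\|_4\big).$$
With Lemma 1(a), this proves (16). Taking $\rho=1$ and using (15) proves (6).

*Step 2: an approximate eigenfunction.* We have $(I-P)e_\omega=(\lambda+\rho)e_\omega$, where
$$\lambda+\rho(x)=E\{(1-e^{i\sigma\omega\cdot Z})\,\alpha(x,x+\sigma Z)\}.\tag{17}$$
This $\rho$ is bounded and Lipschitz. It can be written as
$$\rho(x)=(1-e^{-\sigma^2|\omega|^2/2})\{\alpha(x)-a\}-\operatorname{cov}\{e^{i\sigma\omega\cdot Z},\alpha(x,x+\sigma Z)\}.$$
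Since $|\alpha(x)-a|\le1$, Lemma 4(a) bounds the $L^4(p)$ norm of the first term by $Cr^2\sigma^{1/2}$.

In the covariance, the first variable has variance at most $r^2$, and the second may be replaced by its conditional mean given $\omega\cdot Z$. The derivative of $\alpha(x,x+\sigma z)$ in $z$ along $\omega/|\omega|$ has modulus at most $\sigma\alpha(x,x+\sigma z)|\partial U(x+\sigma z)|$. By the one-dimensional Gaussian Poincaré inequality, the covariance has modulus at most
$$r\sigma\,[P\{(\partial U)^2\}(x)]^{1/2}.$$
Its $L^4(p)$ norm is at most $r\sigma\|\partial U\|_4$. As $\sigma/r=\max(\sigma,|\omega|^{-1})\le C\epsilon$, we obtain
$$\|\rho\|_4\le Cr^2\epsilon.\tag{18}$$

The derivative of $x\mapsto\alpha(x,x+\sigma Z)$ in the same direction has modulus at most $\alpha(x,x+\sigma Z)|\partial U(x+\sigma Z)-\partial U(x)|$. Applying the Cauchy–Schwarz inequality in (17), followed by Lemma 4(b), gives
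$$\|\partial\rho\|\le2r\,\mathcal E(\partial U)^{1/2}\le Cr\sigma.$$
Together with (16) and (18), this yields $\|\rho e_\omega\|_-\le Cr\epsilon$.

*Step 3: inversion.* Since $\lambda e_\omega=(I-P)e_\omega-\rho e_\omega$,
$$\big|\lambda\|e_\omega\|_--\mathcal E(e_\omega)^{1/2}\big|\le Cr\epsilon.$$
Also $|\mathcal E(e_\omega)-\lambda|=|E\rho|\le Cr^2\epsilon$. Because $\lambda\asymp r^2$ and $\epsilon\le C$, it follows that
$$\big|\lambda\|e_\omega\|_-^2-1\big|\le C\epsilon.$$
Now $\Psi=2/\lambda-1\ge1/\lambda\ge1$ and $|\chi|^2\le\kappa/|\omega|^2$. Hence
$$|\tau_\infty/\Psi-1|\le C\epsilon.\tag{19}$$
Combining (19) with (15) proves (7). $\square$

*Proof of Theorem 3.* By (15), we may replace $\tau_n$ by $\tau_\infty$ in (1). For $k=1$, define
$$\Gamma=\frac1{2\pi}\int_{|\omega|\le1/\sigma}\tau_\infty(\omega)\,d\omega.$$
On this range, $\tau_\infty\le C\sigma^{-2}(1+\omega^2)^{-1}$. By (19), $\tau_\infty\ge c(\sigma\omega)^{-2}$ once $|\omega|$ exceeds a fixed constant and $\sigma$ is small. Thus $\Gamma\asymp\sigma^{-2}$. Inserting the factor $\tilde K(h\omega)^2$ changes the integral by at most
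$$C\sigma^{-2}\int\frac{\min(1,h^2\omega^2)}{1+\omega^2}\,d\omega=O(h\sigma^{-2})=o(\Gamma).$$
On $|\omega|>1/\sigma$, we have $\tau_\infty\sim\Psi$ uniformly. By (5),
$$\frac1{2\pi}\int_{|\omega|>1/\sigma}\tilde K(h\omega)^2\Psi(\omega)\,d\omega=\frac{\theta R(K)}h+O(\sigma^{-1}).$$
Since $\sigma^{-1}=o(\Gamma)$, this proves (8).

For every $k$ and fixed $M\ge1$, as $h\to0$,
$$\int_{|\omega|\ge M}\tilde K(h\omega)^2|\omega|^{-2}d\omega\asymp J(h).\tag{20}$$
If $k\ge2$, then $J(h)\to\infty$, so $n\sigma^2$ times the right side of (9) tends to infinity. For fixed $M$, frequencies $|\omega|\le M$ contribute $O\{1/(n\sigma^2)\}$ to either side. On the remaining frequencies, (19) bounds the relative error by $C/M+o(1)$. Letting $M\to\infty$ proves (9). $\square$

*Proof of Theorem 4.* Let
$$F(h)=h^4+\frac1{nh^k}+\frac{dJ(h)}n.$$
Direct minimization shows that $F(h_0)$ and $\inf_{h\le1}F(h)$ both have the stated order. The upper bound follows from (10) and Lemma 1(c).

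*Construction.* Let $\psi$ be the $k$-fold tensor power of a compactly supported $C^2$ orthonormal wavelet (Daubechies, 1992). The functions
$$\psi_{lj}(y)=2^{lk/2}\psi(2^ly-j),\qquad l\ge0,\quad j\in\{0,\ldots,2^l-1\}^k,$$
are orthonormal, integrate to zero and are supported in a fixed cube. At each level their supports have bounded overlap.

Let $L$ be the largest integer with $2^Lh_0\le1$. For a small constant $b$, put $b_l^2=b^2n^{-1}\max(1,d4^{-l})$. Let $\varphi$ be the centred normal density on $\mathbb R^k$ with precision $(1+\kappa)/2$ in each coordinate. For signs $\epsilon_{lj}$, set
$$f=\varphi+\sum_{l\le L}\sum_j\epsilon_{lj}b_l\psi_{lj}.$$
Let the other $d-k$ coordinates be independent centred normals with the same precision.

Since $b_l^22^{l(k+4)}\le b^2(2^lh_0)^{k+2}$, the perturbation has $C^2$ norm at most $Cb$. For small $b$, therefore, $f$ is a density and $\nabla^2U$ has eigenvalues in $[1,\kappa]$. So Condition 2 holds.

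By strong convexity, at least one of $U(x\pm\sigma Z)-U(x)$ is at least $\sigma^2|Z|^2/2$. The rejection probability at every $x$ thus satisfies
$$1-\alpha(x)\ge\tfrac12\{1-(1+\sigma^2)^{-d/2}\}\ge c.\tag{21}$$

*Divergence between neighbours.* Reverse one sign at level $l$, mark the new quantities by a dagger, and let $w=\log(f^\dagger/f)$. Then
$$|w|\le C,\qquad\int w^2\le Cb_l^2,\qquad\int|\nabla w|^2\le Cb_l^24^l.$$
Let $\Delta$ be the change in $w$ over a proposed move. The two acceptance probabilities for that move satisfy $|\alpha^\dagger-\alpha|\le C\alpha|\Delta|$. By (21), the chi-squared divergence of $P^\dagger(x,\cdot)$ from $P(x,\cdot)$ is
$$E\frac{(\alpha^\dagger-\alpha)^2}\alpha+\frac{\{E(\alpha^\dagger-\alpha)\}^2}{1-\alpha(x)}\le CE\Delta^2,$$
where the expectations are over $Z$. As $f^\dagger$ is bounded, the average of this over $x$ is at most $Cb_l^2\min(1,4^l/d)=Cb^2/n$.

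The initial states have divergence at most $Cb_l^2\le Cb^2$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(X_1,\ldots,X_n)$ is at most $Cb^2$, which is at most $1/2$ for small $b$.

Bessel's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now bound the minimax risk below by
$$c\sum_{l\le L}2^{lk}b_l^2\asymp\frac1{nh_0^k}+\frac{dJ(h_0)}n.$$
The right side is at least $h_0^4$, so it has the order of $F(h_0)$. $\square$

*Proof of Theorem 5.* Let $t=\sigma^2$ and $\phi=e_\omega-\chi(\omega)$. If $Eg=0$ and $\|\nabla g\|\le1$, the Poincaré inequality and integration by parts give
$$|E(g\phi)|\le\min\{1,(1+\kappa^{1/2})/|\omega|\}.$$
Since $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$, the spectral theorem yields
$$H:=\langle\phi,(I-Q_t)^{-1}\phi\rangle\le\|\phi\|^2+\frac C{t(1+\omega^2)}.$$

Put $z=1-1/n$, $u=(I-zP)^{-1}\phi$ and $S=\langle\phi,u\rangle$. Then $|u|\le2n$ and $S\ge z\mathcal E(u)$. Choose $c$ so that $C\eta\le1/2$ in Lemma 6. The Cauchy–Schwarz inequality gives
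$$S^2\le H\langle u,(I-Q_t)u\rangle\le\frac{H}{z(1-C\eta)}(S+32n^{-2}).$$
Hence $S\le H/\{z(1-C\eta)\}+32n^{-2}$. By Lemma 2(c),
$$\tau_n(\omega)\le2S-z\|\phi\|^2\le1+C\eta+\frac Cn+\frac C{t(1+\omega^2)}.$$
Substitution in (1) proves (11).

For the rate, take $\eta=c$ and $h=n^{-1/5}$. If $d\log n=o(n^{2/5})$, let $\eta\to0$ so slowly that $\sigma^{-2}=o(n^{1/5})$. Then use the bandwidth that minimizes $\mathrm{MISE}_0$, and apply (2). $\square$

*Proof of Theorem 6.* As $h\to0$, the multiplier $\{1-\tilde K(h\omega)\}/(h\omega)^2$ converges boundedly to $\mu_2/2$. By compactness, $B(h)\sim h^4\mu_2^2R(f'')/4$ uniformly, and $R(f'')\asymp1$ by Lemma 1(c). Hence, whenever $h\to0$,
$$\mathrm{MISE}(h)\sim\frac{\theta R(K)}{nh}+\frac{h^4\mu_2^2R(f'')}4+\frac\Gamma n.\tag{22}$$
The right side is minimized at $h^*$, where it tends to zero. Bandwidths bounded away from zero have bias bounded away from zero. This proves (a).

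The observed acceptance fraction has mean $a+O(\sigma)$ by Lemma 4. By Lemma 3, acceptance indicators $j\ge1$ steps apart have covariance at most $(1-c\sigma^2)^{j-1}$ in modulus. The fraction therefore has variance $O\{1/(n\sigma^2)\}$.

With pilot bandwidth $g=(n\sigma^2)^{-1/7}$, (15) bounds the integrated variance of the estimate of $f''$ by $C/(n\sigma^2g^5)$, which tends to zero. Its bias tends to zero in $L^2$ by compactness. Thus $\hat h/h^*\to1$ in probability, and (b) follows from (22).

In (c), $\Gamma/n\gg n^{-4/5}$, so $\inf_h\mathrm{MISE}(h)\sim\Gamma/n$. The defining equation is $h_{\rm se}^4\mu_2^2R(f'')=V(h_{\rm se})$. By (15), $h_{\rm se}^5\le C/(n\sigma^2)\to0$. By (8), $h_{\rm se}\gg n^{-1/5}$, and hence $V(h_{\rm se})\sim\Gamma/n$. Finally, $B(h_{\rm se})\sim V(h_{\rm se})/4$. $\square$

*Proof of Theorem 7.* By Lemma 5 and (20), for small $h$ and all $\sigma$,
$$V(h)\ge V_0(h),\qquad nV(h)\ge c\min(n/d,1/\beta)\,dJ(h).\tag{23}$$
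Together with (10) at $s=1$, this proves (a).

For (b), let $s\to0$ so slowly that $D/s^2\to0$ and $ns^2/d\to\infty$. Then Condition 6 holds and $\theta\to1$. The second terms in (8) and (9) are $O\{D/(s^2nh^k)\}$, so $V(h)\sim V_0(h)$. For any step size, Lemma 5(a) gives
$$nV(h)\ge(2-\bar\alpha)R(K)h^{-k}-2R(f).$$
Optimality therefore forces $\bar\alpha\to1$.

In (c), $d\to\infty$. By passing to subsequences, it suffices to consider step sizes with $s\to s_0\in[0,\infty]$. If $0<s_0<\infty$, then (9) and the inequality $|(e^x-1)^{-1}-x^{-1}|\le1$ give
$$nV(h)\sim\frac{4\mathcal I}{s_0^2a(s_0)(2\pi)^k}\int_{|\omega|\ge1}\tilde K(h\omega)^2|\omega|^{-2}d\omega,$$
because the omitted terms are $O(h^{-k})=o\{dJ(h)\}$. If $s_0$ is $0$ or $\infty$, then $\beta\to0$, and (23) gives $nV(h)/\{dJ(h)\}\to\infty$.

The function $s^2a(s)$ is strictly log-concave, so its maximizer $s^*$ is unique. A sequence is thus optimal exactly when $s\to s^*$. Finally, Lemmas 4(a) and 5(c) give $\bar\alpha\to a(s_0)$, with $a(\infty)=0$, and $a$ is strictly decreasing. $\square$

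*Proof of Corollary 8.* The upper bound follows from (10) with $s=1$ and $h=n^{-1/5}$. Lemma 5(a) gives $\mathrm{MISE}\ge\mathrm{MISE}_0$ for every $\sigma$, which is the required lower bound when $d$ is bounded.

When $d$ exceeds a constant, Lemma 5(b) gives $\tau_n(\omega)\ge1+cd$ on $2\kappa\le\omega^2\le8\kappa$. Hence, for all $\sigma$ and all $h$ below a fixed constant,
$$\mathrm{MISE}(h)\ge\mathrm{MISE}_0(h)+cd/n.$$
Larger bandwidths have $B(h)\ge c$. With (2), this proves the lower bound and the necessity of $d=o(n^{1/5})$. Sufficiency is Theorem 7(b), applied at the bandwidth that minimizes $\mathrm{MISE}_0$. $\square$

## References

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* Preprint, arXiv:2612.42881.

Aeckerle-Willems, C., Klebanov, I. & Weissmann, S. (2026). Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

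Amorino, C. & Gloter, A. (2023). Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. *Statistics* 57, 213–259.

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 4022–4071.

Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 700–738.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Castellana, J. V. & Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stoch. Proc. Appl.* 21, 179–193.

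Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. & Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *Proc. 34th Conf. Learning Theory.*

Dalalyan, A. & Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Relat. Fields* 137, 25–47.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* 7, 473–483.

Hall, P., Lahiri, S. N. & Truong, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* 23, 2241–2263.

Hart, J. D. & Vieu, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* 18, 873–890.

Kim, H. J., MacEachern, S. N. & Jung, Y. (2016). Bandwidth selection for kernel density estimation with a Markov chain Monte Carlo sample. arXiv:1607.08274.

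Kipnis, C. & Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* 104, 1–19.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* 39, 1852–1877.

Lovász, L. & Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Struct. Alg.* 4, 359–412.

MacEachern, S. N. & Berliner, L. M. (1994). Subsampling the Gibbs sampler. *Amer. Statist.* 48, 188–190.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

Roberts, G. O., Gelman, A. & Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 110–120.

Sheather, S. J. & Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. R. Statist. Soc.* B 53, 683–690.

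Sköld, M. & Roberts, G. O. (2003). Density estimation for the Metropolis–Hastings algorithm. *Scand. J. Statist.* 30, 699–718.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yang, J., Roberts, G. O. & Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stoch. Proc. Appl.* 130, 6094–6132.
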